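# Exact Efficiency with Smooth Prices in Continuous-Time Markets with Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an efficient market with friction needs a rough price. Suppliers and consumers follow linear diffusions with bounded controls and nondegenerate noise. They have strongly convex state costs and convex Lipschitz control costs, and respond optimally to one price set by a regulator. Imbalance carries a convex Lipschitz social cost. If the control costs are piecewise linear and the controlling agents have distinct relaxation rates, a price with smooth paths and a bounded rate of change attains the social optimum *exactly*. So does a price posted in advance for short periods of fixed length. Conversely, suppose that the imbalance cost has positive curvature on an interval. If some control cost is not piecewise linear, then no efficient price has finite volatility. Under the same curvature condition, for one controlling agent with $N$ evenly spaced offer steps in a fixed range, the least efficient rate limit has order $N^2$. An example shows that the bounded-rate result can fail for equal relaxation rates.

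## I. INTRODUCTION

Generators and loads cannot change their output instantly. This friction is a standard explanation for the violent movements of real-time electricity prices. Cho and Meyn [1] showed in a stylized model that, under ramping constraints, the efficient competitive price alternates between zero and the choke-up price. A regulator would like to know whether a calmer price could produce the same allocation.

Kizilkale and Mannor [2] let the regulator steer the price through $dp_t=u_t\,dt$ and measured volatility by the integrated mean square of $u$. They obtained a no-free-lunch trade-off between efficiency and non-volatility for linear quadratic markets. With Mohan, they later described all achievable pairs of efficiency and volatility for discrete-time linear quadratic regulators [3]. A second price for frictionless supply was proposed in [4], and volatility caused by price feedback was studied in [5].

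Two other lines of work are related. For rolling-window dispatch, uniform prices generally cannot provide ex post dispatch-following incentives [6], although a uniform adder can remove make-whole payments [7]. In stochastic tracking, an absolutely continuous process follows a rough target with a positive error, for which formulas and rates are known [8], [9]. Our question concerns incentives in conditional expectation. The price need not be close to the real-time price; it has to induce the same decisions.

We use the price adjustment model and the volatility measure of [2], with discounting. As in [2], imbalance is allowed and carries a social cost. As in [1], agents are price takers who optimize over time. Under the assumptions of Sec. II we prove the following dichotomy:

> *An exactly efficient price of finite volatility exists if and only if every offer curve is a finite staircase.*

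Hard ramp limits and block offers give staircases, and for them the trade-off ends at a finite volatility. Strictly convex adjustment costs do not, and for them it never ends. This does not contradict [1], where frictionless consumers pin down the price, or the centralized theorem of [2], where responses to the current price are prescribed. It shows that the shape of the friction decides whether rough prices are necessary.

The efficient price we construct is a short-window average of the real-time price plus a small adder. An agent with a staircase offer curve needs exact incentives only at the moments when it is indifferent between two steps. The adder defers the averaging errors to times at which no agent is close to indifference. The use of promised future payments as a state variable comes from dynamic contract theory [10]. Here the promises to all agents must be kept through a single price.

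Sec. II introduces the model. Sec. III solves the centralized problem. Sec. IV gives incentive conditions and a general averaging theorem. Sec. V contains the dichotomy, the rate limit estimates and the example with equal rates. Sec. VI concludes.

## II. MODEL

There are $n\ge2$ agents. The net injection $x^j$ of agent $j$ is its supply, or minus its demand. It satisfies
$$dx^j_t=(a^j_t-\rho_jx^j_t)\,dt+(G\,dw_t)_j,\qquad \rho_j\ge0, \tag{1}$$
with deterministic $x_0$. Here $w$ is an $n$-dimensional Wiener process for a filtration satisfying the usual conditions. The filtration may contain additional randomness. All processes are progressively measurable, and $\mathbb E_t$, $\mathbb P_t$ denote conditioning at time $t$.

The control $a^j$ takes values in a compact interval $A_j$. For $\rho_j=0$ it is a ramp rate. For $\rho_j>0$, the output relaxes toward the set point $a^j/\rho_j$. An agent is *active* if $A_j$ is not a single point. Let $m\ge1$ be the number of active agents, and let $r=\sum_jx^j$ be the reserve.

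Fix a discount rate $\beta>0$. A *price* is a process $p$ with $\mathbb E\int_0^\infty e^{-\beta t}p_t^2\,dt<\infty$. The regulator commits to it, and agent $j$ takes it as given and minimizes
$$\mathbb E\int_0^\infty e^{-\beta t}\big[c_j(x^j_t)+k_j(a^j_t)-p_tx^j_t\big]dt. \tag{2}$$
The social cost is
$$J(a)=\mathbb E\int_0^\infty e^{-\beta t}\Big[\sum_j\big(c_j(x^j_t)+k_j(a^j_t)\big)+g(r_t)\Big]dt. \tag{3}$$

The first assumption is in force throughout. The other two are used only where stated.

**A1:** $G$ is invertible. Each $c_j$ is $C^2$, with $\mu\le c_j''\le1/\mu$ for some $\mu>0$. Each $k_j$ is convex and Lipschitz on $A_j$. The function $g$ is convex and Lipschitz.

**A2:** The rates $\rho_j$ of the active agents are distinct.

**A3:** On some open interval $I$, the function $g$ is $C^2$ and $g''>0$.

The imbalance cost of [2] is $g(r)=v\max(-r,0)+c_{bo}(r)$. It satisfies A3, and it is Lipschitz when the marginal blackout cost is bounded.

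The costs (2) and (3) are strongly convex in the state, and the state determines the control. By weak compactness, each therefore has a unique minimizer. Denote the social optimum by $(a^*,x^*)$ and its reserve by $r^*$.

**Definition II.1.** A price is *efficient* if the minimizer of (2) is $a^{*j}$ for every $j$. It is *regulated* if $p_0$ is deterministic and $dp_t=u_t\,dt$. Its *volatility* is then
$$\mathcal V(p)=\mathbb E\int_0^\infty e^{-\beta t}u_t^2\,dt. \tag{4}$$
A price of finite volatility means a regulated price with $\mathcal V(p)<\infty$.

Put $\varphi_j(y)=\max_{a\in A_j}\{ay-k_j(a)\}$. The nondecreasing function $\varphi_j'$ is the agent's *offer curve*: it gives the control chosen when a unit of control is worth $y$. Let $\Lambda_j$ be the support of the measure $\varphi_j''$. For an active agent this set is nonempty and compact. It is finite exactly when $k_j$ is piecewise linear, by which we always mean with finitely many pieces. A pure ramp limit has $k_j=0$ and $\Lambda_j=\{0\}$.

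## III. CENTRALIZED CONTROL PROBLEM

Let $\kappa_j=\beta+\rho_j$ and define, in its right-continuous version,
$$(U_jf)_t=\mathbb E_t\int_t^\infty e^{-\kappa_j(s-t)}f_s\,ds. \tag{5}$$
For $f$ with the integrability of a price, $e^{-\kappa_jt}(U_jf)_t+\int_0^te^{-\kappa_js}f_s\,ds$ is an $L^2$-bounded martingale.

Let $V(x)$ be the minimum of (3) from $x_0=x$. With products involving $\rho$ taken coordinatewise, the HJB equation is
$$\beta V-\tfrac12\mathrm{Tr}(GG^\top\nabla^2V)+\rho x\cdot\nabla V+\sum_l\varphi_l(-\partial_lV)=\sum_lc_l(x_l)+g(r). \tag{6}$$
The *real-time price* is the bounded process $p^*_t=-g'(r^*_t)$. It is defined almost everywhere, since $x_t^*$ has a density for $t>0$ by Girsanov's theorem.

**Theorem III.1.** *Under A1, $V$ is $C^2$, and $y_j=-\partial_jV$ satisfies*
$$|\nabla y_j|\le C,\qquad \partial_jy_j\le-1/C,\qquad |x_j|\le C(1+|y_j(x)|). \tag{7}$$
*The constant depends on the control costs only through the intervals $A_l$. The process $Y^j=y_j(x^*)$ equals $U_j(p^*-c_j'(x^{*j}))$. Moreover, $a^{*j}\in\partial\varphi_j(Y^j)$ almost everywhere, and*
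$$dY^j=\big(\kappa_jY^j+c_j'(x^{*j})-p^*\big)dt+\nabla y_j(x^*)^\top G\,dw. \tag{8}$$

*Proof:* See Appendix I.

For an active agent write $dY^j=b_j\,dt+dM^j$, with $d\langle M^j\rangle=\theta_j^2\,dt$, and put $D^j=\operatorname{dist}(Y^j,\Lambda_j)$. By (7) and (8), there is $L\ge1$ such that
$$|b_j|\le L,\qquad 1/L\le\theta_j^2\le L\qquad\text{whenever }D^j\le1. \tag{9}$$

Two consequences of (9) will be used repeatedly. Let $[\lambda,\lambda']$ have length $h\le1/(2L^2)$ and lie within distance one of $\Lambda_j$. Suppose it contains $Y^j_\nu$ at a stopping time $\nu$, and let $\varsigma$ be the next exit time from its interior. Then
$$\mathbb E_\nu(\varsigma-\nu)\le2L(Y^j_\nu-\lambda)(\lambda'-Y^j_\nu),\qquad \mathbb E_\nu(\varsigma-\nu)^2\le Lh^2\,\mathbb E_\nu(\varsigma-\nu). \tag{10}$$
The first bound follows from Itô's formula for $(y-\lambda)(\lambda'-y)$. The second follows from the first and $(\varsigma-\nu)^2=2\int_\nu^\varsigma(\varsigma-t)\,dt$.

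Next, if $D^j\le1$ between stopping times $\nu\le\nu'$, Markov's inequality for the drift and martingale parts gives
$$\mathbb P_\nu\big(|Y^j_{\nu'}-Y^j_\nu|\ge R\big)\le6LR^{-2}\,\mathbb E_\nu(\nu'-\nu),\qquad 0<R\le1. \tag{11}$$

**Remark III.2.** By (7), each surface $\{y_j=\lambda\}$ is a $C^1$ graph over the other coordinates, with $x_j$ bounded. Vary one other coordinate and hold the rest at zero. This gives a $C^1$ curve in the surface along which $r$ takes every real value.

On bounded time intervals, the law of $x^*$ is equivalent to that of $x_0+Gw$. Since $y_j-\lambda$ changes sign across the surface, $x^*$ visits any nonempty relatively open piece of it before any given positive time, with positive probability.

## IV. DECENTRALIZATION BY A SINGLE PRICE

### A. Best Response Actions

**Lemma IV.1.** *Let $p$ be a price and put $Z^j=U_j(p-p^*)$.*

*(a) If $|Z^j|\le D^j$ for every active $j$, then $p$ is efficient.*

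*(b) If $p$ is efficient, $\lambda\in\Lambda_j$, and $\tau$ is a stopping time, then $Z^j_\tau=0$ on $\{\tau<\infty,\ Y^j_\tau=\lambda\}$.*

*Proof:* A change $\tilde a$ in the control changes $x^j_t$ by $\int_0^te^{-\rho_j(t-s)}\tilde a_s\,ds$. By Fubini's theorem and convexity, $a^{*j}$ minimizes (2) if and only if
$$a^{*j}\in\partial\varphi_j\big(U_j(p-c_j'(x^{*j}))\big)=\partial\varphi_j(Y^j+Z^j)\quad\text{a.e.}$$
Part (a) follows because $\varphi_j$ is affine on $[Y^j-D^j,Y^j+D^j]$.

For (b), points strictly on opposite sides of $\lambda$ have no common subgradient. Thus $Y^j>\lambda$ implies $Y^j+Z^j\ge\lambda$, and $Y^j<\lambda$ implies $Y^j+Z^j\le\lambda$. By right continuity, these implications hold at all times. By (9) and the law of the iterated logarithm, $Y^j$ visits both sides of $\lambda$ immediately after $\tau$. Hence $Z^j_\tau=0$. ∎

In particular, $p^*$ is efficient. A small value of $Z^j$ is not enough for efficiency: it must vanish whenever $Y^j$ hits a step.

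### B. Averaged Prices

Write $\|\cdot\|$ for the essential supremum over time and outcomes.

**Definition IV.1.** A *$\delta$-average* is a linear operator $H$ on bounded processes such that
$$\|Hf\|\le\|f\|,\qquad \Big|\int_0^t(Hf-f)_s\,ds\Big|\le\delta\|f\|\quad\text{for all }t. \tag{12}$$

There are two main examples, with $f=0$ at negative times.

- The *smooth average* is convolution with $\delta^{-1}\chi(\cdot/\delta)$, where $\chi$ is a fixed smooth probability density supported in $(0,1)$. Its paths are $C^\infty$, start at zero, and have derivative at most $C\|f\|/\delta$ in absolute value.
- The *posted average* equals, throughout $[i\delta,(i+1)\delta)$, the mean of $f$ over the preceding period.

The next theorem uses no Markov or market structure.

**Theorem IV.2.** *Let $Y^1,\dots,Y^m$ be any continuous Itô processes satisfying (9) for finite nonempty sets $\Lambda_j$. Let $\kappa_1,\dots,\kappa_m>0$ be distinct. Let $\gamma\in(0,1]$ be a lower bound on the gaps within each $\Lambda_j$. There are $c,C>0$, depending only on $L$ and the $\kappa_j$, with the following property. For every $\delta$-average $H$ with $\delta\le c\gamma^{4m-2}$, and every bounded process $f$, there is a process $\pi$ such that*
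$$\|\pi\|\le C\gamma^{1-2m}\sqrt\delta\,\|f\|,\qquad \big|U_j\big(H(f+\pi)-f\big)\big|\le C\gamma^{1-2m}\sqrt\delta\,\|f\|\,D^j\quad\text{for all }j. \tag{13}$$

*Proof:* See Appendix II.

## V. EFFICIENCY–VOLATILITY DICHOTOMY

### A. Existence of Efficient Smooth Prices

**Theorem V.1.** *Suppose A1 and A2 hold and every $k_j$ is piecewise linear. There are $\delta_0,C>0$ such that, for every $\delta$-average $H$ with $\delta\le\delta_0$, some adder $\pi$ with $\|\pi\|\le C\sqrt\delta$ makes the price*
$$p=H(p^*+\pi)$$
*efficient. In particular, there is an efficient regulated price with $C^\infty$ paths and $\|u\|<\infty$. There is also an efficient price that is constant on periods of length $\delta$ and known at the start of each period.*

*Proof:* Apply Theorem IV.2 to the active agents, with $f=p^*$. Take $\delta_0=c\gamma^{4m-2}$, reducing $c$ so that the coefficient of $D^j$ in (13) is at most one. Lemma IV.1(a) gives efficiency. The last two statements use the smooth and posted averages. ∎

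**Theorem V.2.** *Suppose A1 and A3 hold and some $k_j$ is not piecewise linear. Then no efficient price has finite volatility.*

*Proof:* See Appendix III.

The converse covers history-dependent and randomized prices. Together the two theorems give the main result.

**Corollary 1.** *Under A1–A3, the following are equivalent:*

1. *Every offer curve is a finite staircase.*
2. *Some efficient regulated price has a bounded rate of change.*
3. *Some efficient price has finite volatility.*

*If they fail, then for each fixed $p_0$ and each finite volatility budget, the social loss is bounded away from zero.*

*Proof:* Only the last statement remains. Suppose the losses of prices $p^{(i)}$ within the budget tend to zero. Strong convexity of (3) makes the responses converge to $x^*$ in discounted $L^2$. A subsequence of the prices converges weakly to a price $p$ within the same budget.

Each $p^{(i)}$ is a subgradient, at the response, of the agent's own cost viewed as a closed convex functional of $x^j$. The subgradient inequality passes to this strong–weak limit. Thus $p$ is efficient, contrary to Theorem V.2. ∎

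### B. The Least Rate Limit

Let $u_{\max}^*$ be the infimum of $\|u\|$ over efficient regulated prices.

**Theorem V.3.** *Suppose A1 and A3 hold. Fix $B>0$ and all data except the control costs, and suppose every $\Lambda_l\subset[-B,B]$. There are $c,C>0$ such that, if some $\Lambda_j$ has $N$ points, then*
$$u^*_{\max}\ge cN^2-1.$$
*If also $j$ is the only active agent and its gaps are at least $B/N$, then $u^*_{\max}\le CN^2$.*

*Proof:* By Theorem III.1, the constant $L$ is uniform over these markets. The upper bound follows from the proof of Theorem V.1, with $m=1$ and $\gamma=\min(1,B/N)$.

For the lower bound we may assume $N$ large. Choose $\lambda_1<\lambda_2<\lambda_3$ in $\Lambda_j$ with $h=\lambda_3-\lambda_1\le C/N$. Let $p$ be efficient with $\bar u=\|u\|<\infty$.

The derivative $g'$ takes different values at two fixed points of $I$. By Remark III.2, there is therefore a point $\bar x$ with
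$$|\bar x|\le C,\qquad y_j(\bar x)=\lambda_2,\qquad |p_0+g'(r(\bar x))|\ge4\varepsilon,$$
where $r(\bar x)$ is one of those two points and $\varepsilon>0$ depends only on $g$. Assume $p_0+g'(r(\bar x))>0$; the other case is symmetric. Fix $R$ so that $g'(r(x))$ is within $\varepsilon$ of $g'(r(\bar x))$ for $|x-\bar x|\le2R$.

With positive probability, a hitting time $\tau\le\varepsilon/(1+\bar u)$ has $Y^j_\tau=\lambda_2$ and $|x^*_\tau-\bar x|\le R$. Let $\varsigma$ be the next exit of $Y^j$ from $(\lambda_1,\lambda_3)$, and let $\zeta$ be the next time that $|x^*-\bar x|=2R$. For $t\ge\tau$,
$$e^{-\kappa_j(t-\tau)}(p_t-p_t^*)\ge2\varepsilon-C(1+\bar u)(t-\tau)-C1_{\{t\ge\zeta\}}.$$

Put $T=\mathbb E_\tau(\varsigma-\tau)>0$. The argument for (11), applied to $x^*$ in the ball, gives $\mathbb P_\tau(\zeta<\varsigma)\le CT$. Integrate the last display over $[\tau,\varsigma]$. By Lemma IV.1(b), the left side has conditional mean zero. By (10),
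$$0\ge T\big(2\varepsilon-C(1+\bar u)h^2\big).$$
Hence $1+\bar u\ge cN^2$. ∎

### C. Equal Relaxation Rates

Distinct rates allow one price path to deliver value to one agent and none to the others. Assumption A2 cannot simply be dropped.

**Proposition V.4.** *Let $n=4$, let $G$ be the identity, and let all $\rho_j$ be equal. Take $c_j(x)=x^2/2$, $k_j=0$, $A_1=A_2=A_3=[-1,1]$, $A_4=\{0\}$, and $g(r)=\varepsilon\sqrt{1+r^2}$. For all small $\varepsilon>0$, no efficient regulated price has a bounded rate of change.*

*Proof:* See Appendix IV.

## VI. CONCLUSION

Under A1–A3, the efficiency–volatility trade-off ends at a finite volatility exactly when the offer curves are finite staircases. In that case even periodically posted prices support the continuous-time optimum. Refining the offers has a cost: the necessary rate limit grows at least quadratically in the number of steps.

The construction requires risk-neutral agents and a regulator who knows the model and can commit. It bounds the speed of the price and does not assert that its range is small. We have not determined whether finite volatility always suffices for staircase offers with equal relaxation rates, or whether the converse holds for a piecewise linear imbalance cost with a kink.

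## APPENDIX I. PROOF OF THEOREM III.1

We use two parabolic estimates on $Q=(-1,3)\times B_2$, where $B_R$ is the ball of radius $R$ about zero. The operator is $-\partial_t-\frac12\mathrm{Tr}(GG^\top\nabla^2)$ plus lower-order terms with bounded measurable coefficients. The constants depend only on $G$ and the coefficient bounds.

- *Weak Harnack inequality* [14], [15, Ch. VI]. A continuous nonnegative weak supersolution satisfies $\int_{(1,2)\times B_1}v\le Cv(0,0)$. Terms of the form $\operatorname{div}(\alpha v)$ are allowed.
- *Interior gradient estimate* [15, Ch. VII]. A strong solution of the nondivergence equation with right side $f$ satisfies $|\nabla v(0,0)|\le C(\sup_Q|v|+\sup_Q|f|)$.

The lower bound on the Hessian diagonal below is in the spirit of constant rank arguments [11]. Related bounds for scalar control problems appear in [12].

*Regularity.* The function $V$ is convex with quadratic growth, so its gradient has linear growth. By dynamic programming in the Brownian filtration, it is a viscosity solution of (6) [13]. Hence $\mathrm{Tr}(GG^\top\nabla^2V)$ is locally bounded in the viscosity sense, and therefore in distributions.

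Interior elliptic estimates give $V\in W^{2,q}_{loc}$ for all finite $q$, and (6) holds almost everywhere. The $\varphi_l$ and the right side of (6) are locally Lipschitz, so a second application gives $V\in W^{3,q}_{loc}$. In particular $V\in C^2$. For any control, in any admissible filtration, Itô's formula yields
$$J(a)-V(x_0)=\mathbb E\int_0^\infty e^{-\beta t}\sum_l\big[k_l(a^l_t)+\varphi_l(y_l(x_t))-a^l_ty_l(x_t)\big]dt.$$
Each bracket is nonnegative. Thus additional randomness does not lower the cost, and $a^{*l}\in\partial\varphi_l(Y^l)$.

*Lower bound.* Put $W=\partial_{jj}V\ge0$. Convexity gives $(\partial_{lj}V)^2\le W\,\partial_{ll}V$. For a smooth convex $\varphi$, it follows that
$$\partial_{jj}\big[\varphi(-\partial_lV)\big]=\varphi''\,(\partial_{lj}V)^2-\varphi'\,\partial_lW\le-\partial_l\big[\varphi'(-\partial_lV)\,W\big].$$
Apply this to mollifications of $\varphi_l$, and take weak-star limits $\alpha_l(x)\in A_l$ of the factors $\varphi'(-\partial_lV)$. Differentiating (6) twice gives, in distributions,
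$$(\beta+2\rho_j)W-\tfrac12\mathrm{Tr}(GG^\top\nabla^2W)+\rho x\cdot\nabla W-\operatorname{div}(\alpha W)\ge\mu. \tag{14}$$

Fix $z\in\mathbb R^n$ and use the moving coordinates $x=e^{-\rho t}z+\xi$. The term $\rho x\cdot\nabla$ becomes $-\partial_t+\rho\xi\cdot\nabla_\xi$. Thus $v(t,\xi)=W(e^{-\rho t}z+\xi)$ satisfies a parabolic inequality on $Q$, with coefficient bounds independent of $z$.

Test it against a fixed nonnegative bump function supported in $(1,2)\times B_1$. This gives $\int_{(1,2)\times B_1}v\ge c\mu$. The weak Harnack inequality now gives $W(z)\ge1/C$.

*Dynamics.* Since $\partial_ly_l<0$, every level set of $y_l$ is Lebesgue null. We may therefore differentiate (6) once, with $\alpha_l=\varphi_l'(y_l)$, to obtain
$$\kappa_jy_j-\tfrac12\mathrm{Tr}(GG^\top\nabla^2y_j)+(\rho x-\alpha)\cdot\nabla y_j=-c_j'(x_j)-g'(r)\quad\text{a.e.} \tag{15}$$
Itô's formula holds for $W^{2,q}_{loc}$ functions, $q>n$, of a nondegenerate diffusion with locally bounded coefficients [16, Sec. 2.10]. It gives (8). Linear growth of $y_j$ then gives $Y^j=U_j(p^*-c_j'(x^{*j}))$.

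*Remaining bounds.* Define
$$F(s)=-\int_0^\infty e^{-\kappa_jt}c_j'(e^{-\rho_jt}s)\,dt.$$
This function is Lipschitz, and $F'\le-\mu/(\kappa_j+\rho_j)$. We have $\mathbb E|x_t^{*j}-e^{-\rho_jt}x_0^j|\le C(1+t)$. The representation of $Y_0^j$ therefore gives $|y_j(x)-F(x_j)|\le C$, which proves the last bound in (7).

Finally, $v(t,\xi)=y_j(e^{-\rho t}z+\xi)-F(e^{-\rho_jt}z_j)$ is bounded on $Q$, uniformly in $z$. By (15), it solves a parabolic equation with uniformly bounded coefficients and right side
$$-g'(r)-c_j'(e^{-\rho_jt}z_j+\xi_j)+c_j'(e^{-\rho_jt}z_j).$$
This is also uniformly bounded. The gradient estimate gives $|\nabla y_j(z)|\le C$. The constants in (7) have used only the bounds on the controls, and not the functions $k_l$. ∎

## APPENDIX II. PROOF OF THEOREM IV.2

Constants depend only on $L$ and the $\kappa_j$. Replacing $\gamma$ by a small fixed multiple, we may assume that the gaps are at least $4\gamma$ and that $\gamma$ is sufficiently small. Put $K=C\gamma^{1-2m}$ with $C$ large, and let $0<\eta\le c\gamma$ with $c$ small.

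The first lemma settles a debt to one agent through the common price.

**Lemma 1.** *Fix $j$, a stopping time $\tau$ with $D^j_\tau=2\eta$ when $\tau<\infty$, and a bounded variable $z$ known at $\tau$. Let $\tau'$ be the next time that $D^j=\eta$. There is a process $\pi$, zero outside $[\tau,\tau')$, such that on $\{\tau<\infty\}$, for all $l$ and $t\ge\tau$,*
$$(U_l\pi)_\tau=z1_{\{l=j\}},\qquad |\pi_t|\le K|z|/\eta,\qquad |(U_l\pi)_t|\le K|z|D^l_t/\eta.$$

*Proof: Step 1: agent $j$ leaves its step.* Let $\nu_1$ be the first time after $\tau$ that $D^j\in\{\eta,\gamma\}$, and let $E_1=\{D^j_{\nu_1}=\gamma\}$. Until $\nu_1$, the process $X=D^j-\eta$ equals $\pm Y^j$ plus a constant. By (10), $\mathbb E_t(\nu_1-t)\le2L\gamma X_t$.

Both $X$ and $e^{-\kappa_j(t-\tau)}X$ have bounded drift there. Since $\gamma$ is small, optional stopping gives
$$\mathbb E_\tau\big[e^{-\kappa_j(\nu_1-\tau)}1_{E_1}\big]\ge\frac{\eta}{2\gamma},\qquad \mathbb P_t(E_1)\le\frac{3D^j_t}{\gamma}\quad(\tau\le t\le\nu_1).$$

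*Step 2: the other agents leave their steps.* Let $\gamma'=\varepsilon\gamma$, with $\varepsilon\le1/2$ to be fixed. On $E_1$, let $\nu_2$ be the first time from $\nu_1$ at which
$$\min_lD^l\ge\gamma'\qquad\text{or}\qquad |Y^j-Y^j_{\nu_1}|=\gamma/4.$$
Let $E_2\subset E_1$ be the event that the first condition holds at $\nu_2$. Off $E_1$, put $\nu_2=\nu_1$. By (10), $\mathbb E_{\nu_1}(\nu_2-\nu_1)\le C\gamma^2$.

Define a $C^1$ function $\phi$ by $\phi(0)=\phi'(0)=0$, with $\phi''=1$ on $(0,\gamma')$, $\phi''=-\gamma'/(\gamma-\gamma')$ on $(\gamma',\gamma)$, and $\phi$ constant afterwards. Then $0\le\phi'\le\gamma'$ and $0\le\phi\le\gamma\gamma'$. Itô's formula for $\phi(D^l)$ gives
$$\mathbb E_{\nu_1}\int_{\nu_1}^{\nu_2}1_{\{D^l<\gamma'\}}\,dt\le C\gamma\gamma'.$$
Between $\nu_1$ and $\nu_2$, some $D^l$ is below $\gamma'$. Summing over $l$ therefore improves the time bound to $C\varepsilon\gamma^2$. By (11), $\mathbb P_{\nu_1}(E_2^c)\le C\varepsilon$ on $E_1$.

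Fix $\varepsilon$ so that $\mathbb E_{\nu_1}[e^{-\kappa_j(\nu_2-\nu_1)}1_{E_2}]\ge1/2$ on $E_1$, and require $\eta<\gamma'/2$. Then $\psi_t=\mathbb E_t[e^{-\kappa_j(\nu_2-t)}1_{E_2}]$ satisfies
$$\psi_\tau\ge\frac{\eta}{4\gamma},\qquad \psi_t\le\frac{3D_t^j}{\gamma}\quad(\tau\le t\le\nu_2). \tag{16}$$
After $\nu_1$, the second bound holds because $D^j\ge3\gamma/4$.

*Step 3: payment.* On $E_2$, let $\nu_3$ be the earlier of $\nu_2+h$ and the next time that some $D^l\le\gamma'/2$. Apply (11) from the first time after $\nu_2$ that $D^l\le\gamma'$. For $h=c\gamma^2$ with $c$ small, this shows that $\nu_3=\nu_2+h$ with conditional probability at least $1/2$.

For $\xi\in\mathbb R^m$, put $q_\xi(s)=\sum_l\xi_le^{-\kappa_ls}$ and $S_\xi=\sup_{[0,h]}|q_\xi|$. For small $h$,
$$h^{m-1}|\xi|\le CS_\xi,\qquad hS_\xi^2\le C\int_0^hq_\xi^2. \tag{17}$$
Indeed, the Vandermonde matrix of the $\kappa_l$ is invertible, so $\sum_{i<m}h^i|q_\xi^{(i)}(0)|\ge ch^{m-1}|\xi|$. The Taylor remainder is $O(h^m|\xi|)$. Equivalence of norms on polynomials of degree below $m$ now gives (17).

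Consider the conditional Gram matrix
$$\Gamma_{il}=\mathbb E_{\nu_2}\int_0^{\nu_3-\nu_2}e^{-(\kappa_i+\kappa_l)s}\,ds.$$
It satisfies $\xi^\top\Gamma\xi\ge\frac12\int_0^hq_\xi^2$, so it is invertible. Choose $\xi$ so that $\Gamma\xi$ is the $j$th unit vector. Then $chS_\xi^2\le\xi_j\le Ch^{1-m}S_\xi$, and hence $S_\xi\le Ch^{-m}$. Set
$$\pi_t=\frac z{\psi_\tau}\,1_{E_2}\,1_{[\nu_2,\nu_3)}(t)\,q_\xi(t-\nu_2).$$
This process has the required support, and (16) gives the required size.

For $\tau\le t\le\nu_2$, we have $(U_l\pi)_t=1_{\{l=j\}}z\psi_t/\psi_\tau$. This has the required initial value, and it satisfies the required bound by (16). During payment, $|U_l\pi|\le h\sup|\pi|$ and $D^l\ge\gamma'/2\ge h$. Afterwards $U_l\pi=0$. ∎

The second lemma makes a small incentive error vanish at every step.

**Lemma 2.** *If $\|\Delta\|\le1$ and $\|U_j\Delta\|\le\eta^2$ for all $j$, there is a process $\pi$ with*
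$$\|\pi\|\le CK\eta,\qquad |U_j(\Delta+\pi)|\le CK\eta\,D^j\quad\text{for all }j.$$

*Proof:* Fix $j$, omit it from the notation, and put $Z=U\Delta$. Let $\sigma_1$ be the first time that $D\le\eta$. Let $\tau_i$ be the first time after $\sigma_i$ that $D=2\eta$, and let $\sigma_{i+1}$ be the next time that $D=\eta$. Continuity gives $\sigma_i\to\infty$. By (10), $\tau_i$ is finite whenever $\sigma_i$ is.

Consider one interval $[\sigma,\tau]=[\sigma_i,\tau_i]$. Write $X=Y-\lambda$, where $\lambda$ is the nearby step, so that $|X|=D\le2\eta$. For small $\epsilon>0$, solve pathwise
$$(X^2+\epsilon)\dot v=-\Delta-\big[\theta^2+2Xb-\kappa(X^2+\epsilon)\big]v.$$
Take $v_\sigma=Z_\sigma/(\eta^2+\epsilon)$ if $\sigma>0$, and $v_\sigma=0$ otherwise. The bracket is at least $1/(2L)$ and $|v_\sigma|\le1$. Therefore $|v|\le2L$.

The process $Q^\epsilon=(X^2+\epsilon)v$ satisfies
$$dQ^\epsilon=(\kappa Q^\epsilon-\Delta)\,dt+2vX\,dM.$$
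Hence $e^{-\kappa t}(Q^\epsilon-Z)$ is a bounded martingale on $[\sigma,\tau]$, and it starts at zero if $\sigma>0$. With $z^\epsilon=Q^\epsilon_\tau-Z_\tau$, we have
$$Q_t^\epsilon=Z_t+\mathbb E_t\big[e^{-\kappa(\tau-t)}z^\epsilon\big]\qquad(\sigma\le t\le\tau).$$

Let $z$ be a weak $L^2$ limit point of $z^\epsilon$ as $\epsilon\to0$, with all these variables set to zero on $\{\sigma=\infty\}$. Conditional expectations and almost sure bounds pass to weak limits. Thus $|z|\le9L\eta^2$, and
$$\big|Z_t+\mathbb E_t[e^{-\kappa(\tau-t)}z]\big|\le2LD_t^2\ \text{ on }[\sigma,\tau],\qquad \mathbb E_\sigma[e^{-\kappa(\tau-\sigma)}z]=0\ \text{ if }\sigma>0. \tag{18}$$

Let $\pi^{j,i}$ settle this debt $z$ as in Lemma 1. Every $U_l\pi^{j,i}$ vanishes from $\sigma_{i+1}$ onward. For $l\ne j$, it also vanishes up to $\tau_i$. For $l=j$, it vanishes before $\sigma_i$ by (18), and equals $\mathbb E_t[e^{-\kappa(\tau_i-t)}z]$ on $[\sigma_i,\tau_i]$.

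The contributions of different $i$ therefore have disjoint time supports. So $\pi^j=\sum_i\pi^{j,i}$ satisfies $\|\pi^j\|\le CK\eta$, and $|U_l\pi^j|\le CK\eta D^l$ for $l\ne j$.

On each $[\sigma_i,\tau_i]$, (18) gives $|U_j(\Delta+\pi^j)|\le4L\eta D^j$. Elsewhere $D^j\ge\eta$, so $|Z|\le\eta D^j$, while Lemma 1 gives $|U_j\pi^j|\le CK\eta D^j$. The sum $\pi=\sum_j\pi^j$ has the required properties. ∎

*Completion of the proof.* The correction is itself rough, so we average it and correct again. Take $\eta=\sqrt\delta$ and $f_0=f$. Given $f_i$, put $\Delta_i=Hf_i-f_i$. By (12) and integration by parts,
$$\|\Delta_i\|\le2\|f_i\|,\qquad \|U_j\Delta_i\|\le2\eta^2\|f_i\|.$$
After scaling, Lemma 2 gives $f_{i+1}$ with
$$\|f_{i+1}\|\le CK\eta\|f_i\|,\qquad |U_j(\Delta_i+f_{i+1})|\le CK\eta\|f_i\|D^j.$$
The hypothesis on $\delta$ ensures $\eta\le c\gamma$ and $CK\eta\le1/2$. Hence $\pi=\sum_{i\ge1}f_i$ converges uniformly, and
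$$H(f+\pi)-f=\sum_{i\ge0}(\Delta_i+f_{i+1}).$$
Summing the bounds proves (13). ∎

## APPENDIX III. PROOF OF THEOREM V.2

The compact set $\Lambda_j$ is infinite, so it contains an accumulation point $\lambda$. Suppose $p$ is efficient and has finite volatility. Omit the index $j$, and put $\Delta=p-p^*$ and $Z=U\Delta$. Since $\kappa\ge\beta$, we have $\sup_te^{-\kappa t}|\Delta_t|\in L^2$.

The curve in Remark III.2 has a point at which $r\in I$ and the derivative of $r$ along the curve is nonzero. There, $\nabla y$ and $\mathbf 1=(1,\dots,1)$ are linearly independent. Choose an open ball $O$ about this point such that independence and $r\in I$ persist on its closure.

*Step 1: the price is pinned on a surface.* We claim that, for every bounded stopping time $\tau$,
$$\Delta_\tau=0\quad\text{on }\{Y_\tau=\lambda,\ x^*_\tau\in O\}. \tag{19}$$

Suppose instead that $\Delta_\tau>\varepsilon>0$ on a part of this event with positive probability. The negative case is symmetric. Restrict all expectations to that part. Let $\zeta>\tau$ be the first time that $\Delta\le\varepsilon$ or $x^*$ leaves $O$, capped at $\tau+1$.

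Choose $\lambda_1<\lambda_2<\lambda_3$ in $\Lambda$, tending to $\lambda$, and put $h=\lambda_3-\lambda_1$. Starting from $\tau$, form successive cycles. Each begins at a hit of $\lambda_2$ and ends at the next exit from $(\lambda_1,\lambda_3)$. Let $\mathcal I$ be the part of $[\tau,\zeta]$ covered by cycles.

By Lemma IV.1(b), $Z$ vanishes at both ends of every cycle. Integrate the indicator of the cycles, stopped at $\zeta$, against the martingale associated with (5). Only an unfinished cycle leaves a boundary term. Since $\Delta\ge\varepsilon$ on $\mathcal I$ and $\zeta$ is bounded,
$$c\,\mathbb E|\mathcal I|\le\mathbb E\big[|Z_\zeta|\,1_{\{\lambda_1<Y_\zeta<\lambda_3\}}\big]\le Ch^2. \tag{20}$$
For the last inequality, let $\varsigma$ be the next exit after $\zeta$ and write $Z_\zeta=\mathbb E_\zeta\int_\zeta^\varsigma e^{-\kappa(t-\zeta)}\Delta_t\,dt$. Then use Cauchy–Schwarz and $\mathbb E(\varsigma-\zeta)^2\le Ch^4$ from (10).

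Define $F(y)=(y-\lambda_1)(\lambda_2-y)$ for $y\le\lambda_2$, and $F(y)=(y-\lambda_2)(\lambda_3-y)$ for $y\ge\lambda_2$. It vanishes at the three levels. On $[\lambda_1,\lambda_3]$ we have $0\le F\le h^2$ and $|F'|\le h$. Its second derivative is $-2$ plus an atom of mass $h$ at $\lambda_2$.

Let $\ell^a$ be the local time of $Y$ at $a$ accumulated over $[\tau,\zeta]$. All of $\ell^{\lambda_2}$ accrues within cycles. The Itô–Tanaka formula, summed over the cycles, and (20) give
$$\tfrac h2\,\mathbb E\ell^{\lambda_2}\le h^2+C\,\mathbb E|\mathcal I|\le Ch^2.$$
Thus $\mathbb E\ell^{\lambda_2}\to0$.

On the other hand, Tanaka's formula and dominated convergence give $\mathbb E\ell^{\lambda_2}\to\mathbb E\ell^\lambda$. This limit is positive. Indeed, under an equivalent measure, $Y$ on $[\tau,\zeta]$ is a time-changed Brownian motion started at $\lambda$, with a strictly increasing clock. The contradiction proves (19).

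*Step 2: the pinned values are too rough.* By Remark III.2, choose a bounded stopping time $\tau$ for which the event in (19) has positive probability. Condition on the past at $\tau$, on that event. Put $B_s=G(w_{\tau+s}-w_\tau)$ and $v=\nabla y(x^*_\tau)$. Let $E_t$ be the event
$$\sup_{s\le2t}|B_s|\le R\sqrt t,\qquad v\cdot B_t\ge\sqrt t,\qquad v\cdot B_{2t}\le-\sqrt t,\qquad \inf_{t\le s\le2t}\mathbf 1\cdot B_s\ge\sqrt t.$$
Because $v$ and $\mathbf 1$ are linearly independent, $E_t$ has positive probability for large $R$. By scaling, this probability does not depend on $t$. Hence, with positive probability, $E_t$ occurs for infinitely many $t\in\{1,1/2,1/3,\dots\}$.

We have $x^*_{\tau+s}-x^*_\tau=B_s+O(s)$, and $y$ is $C^1$. For all sufficiently small such $t$, the first hit $\tau'$ of $\lambda$ after $\tau+t$ therefore occurs before $\tau+2t$. It satisfies $x^*_{\tau'}\in O$ and $r^*_{\tau'}-r^*_\tau\ge\sqrt t/2$.

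Apply (19) at $\tau$ and at $\tau'\wedge(\tau+2t)$. By A3,
$$|p_{\tau'}-p_\tau|=|g'(r^*_{\tau'})-g'(r^*_\tau)|\ge c\sqrt t.$$
But almost surely
$$|p_{\tau'}-p_\tau|\le\sqrt{2t}\,\Big(\int_\tau^{\tau+2t}u_s^2\,ds\Big)^{1/2}=o(\sqrt t).$$
This is a contradiction. ∎

## APPENDIX IV. PROOF OF PROPOSITION V.4

The proof uses the fast exit of a three-dimensional diffusion from an octant. Moments of Brownian exit times from cones go back to [17].

As $\varepsilon\to0$, the value functions converge locally uniformly. The bootstrap in Appendix I bounds them in $W^{3,q}_{loc}$, so they converge in $C^2_{loc}$. The limit is a sum of even, strongly convex functions of single coordinates.

For small $\varepsilon$, there are therefore points near $(0,0,0,0)$ and $(0,0,0,1)$ at which $y_1=y_2=y_3=0$. Near them, the instantaneous correlation matrix of $Y=(Y^1,Y^2,Y^3)$ has eigenvalues in $[3/4,5/4]$.

Suppose $p$ is efficient and $\|u\|<\infty$. The values of $g'(r)$ at the two points differ, so $p_0+g'(r(\bar x))\ne0$ at one of them, $\bar x$. For small $t_0$ and $R$, the difference $p-p^*$ has a fixed sign and is bounded away from zero while $t\le2t_0$ and $|x^*-\bar x|\le2R$.

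For every small $\eta>0$, with positive probability there is a hitting time $\tau\le t_0$ with
$$|x^*_\tau-\bar x|\le R,\qquad Y^1_\tau=0,\qquad |Y_\tau|\le\eta.$$
Condition on the past at $\tau$. Let $\zeta$ be the next time that $t=2t_0$ or $|x^*-\bar x|=2R$. Let $\nu$ be the first time after $\tau$ that $|Y|=2\eta$, and let $\varsigma$ be the first time from $\nu$ that $Y^1Y^2Y^3=0$. Cap both at $\zeta$, and put $T=\varsigma-\tau$.

The three agents share the same process $Z$, which is bounded on $[0,2t_0]$. By Lemma IV.1(b), it vanishes at $\tau$, and also at $\varsigma$ when $\varsigma<\zeta$. Hence
$$c\,\mathbb ET\le\mathbb P(\varsigma=\zeta)\le C\,\mathbb ET^{9/8}. \tag{21}$$
The second inequality uses the Markov and Burkholder–Davis–Gundy inequalities, since $\varsigma=\zeta$ forces $T\ge t_0$ or $|x^*_\varsigma-x^*_\tau|\ge R$.

On $(\nu,\varsigma)$ put $\Phi=|Y^1Y^2Y^3|^{3/4}$. By the correlation bound, its drift is at most
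$$\Phi\Big[C\sum_{i=1}^3|Y^i|^{-1}+\tfrac12\Big(\tfrac9{16}\cdot\tfrac54-\tfrac34\Big)\sum_{i=1}^3\theta_i^2|Y^i|^{-2}\Big]\le-c\,\Phi\sum_{i=1}^3|Y^i|^{-2}\le-c|Y|^{1/4},$$
provided $R$ is small. For the last step, bound the sum below by the reciprocal of the product of the two smallest $|Y^i|$.

The drift of $|Y|^{9/4}$ is at most $C|Y|^{1/4}$. Thus $|Y|^{9/4}+C\Phi$ is a nonnegative local supermartingale there, for large $C$, and $\mathbb E|Y_\varsigma|^{9/4}\le C\eta^{9/4}$. The Burkholder–Davis–Gundy and Doob inequalities now give
$$\mathbb ET^{9/8}\le C\eta^{9/4}+C\,\mathbb ET^{9/4},$$
with $C$ independent of $t_0$. Since $T\le2t_0$, the last term can be absorbed when $t_0$ is small.

By (21), both $\mathbb ET$ and $\mathbb P(\varsigma=\zeta)$ are $O(\eta^{9/4})$. So for small $\eta$, with probability at least $1/2$, the process $Y$ moves a distance $\eta$ before $\varsigma$. By (11), $\mathbb ET\ge c\eta^2$. Letting $\eta\to0$ gives a contradiction. ∎
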